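# Performance Guarantees for Individualized Treatment Rules with Unknown Treatment Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a treatment often depends on far fewer variables than the prognosis does. Qian and Murphy bounded the reduction in Value of the rule estimated by $l_1$-penalized least squares in terms of the sparsity of the treatment effect alone. Their theorem requires a basis centered with the true treatment probabilities, and a model whose total sparsity is below $\sqrt n$. We remove the first requirement and, for a bounded conditional mean, relax the second to nearly $n$. For a refitted rule we prove a finite sample bound that implies theirs, up to constants, in a randomized trial. When the treatment probabilities are unknown and arbitrary, the estimation error of the prognostic model enters only through its square, and it is not multiplied by the complexity of the rule. We also determine the minimax reduction in Value for this problem, up to constants and for every margin exponent, when the number of variables is sufficiently large.

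## 1. Introduction

Patients with the same diagnosis often benefit from different treatments. An individualized treatment rule (ITR) chooses a treatment from pretreatment variables, and it is judged by its Value, the mean response it produces. Two features of medical data make such rules hard to estimate. Many variables predict the response, although few may bear on the choice of treatment. And outside a randomized trial, the probabilities with which treatments were given are unknown and need not follow any simple model.

Suppose for now that the conditional mean response is linear in $J$ basis functions, with $s_1$ prognostic terms and $s_2\le s_1$ treatment effect terms. Let $J$ be at least a power of the sample size $n$, put $\nu=\log J/n$, and let $\alpha$ be the margin exponent. Qian and Murphy [17] showed that $l_1$-penalized least squares ($l_1$-PLS) has a reduction in Value of order at most $(s_1\nu)^{(1+\alpha)/(2+\alpha)}$. Their main theorem replaces $s_1$ by $s_2$. It assumes that the treatment terms are centered with the true treatment probabilities and that $s_1\lesssim\nu^{-1/2}$.

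Later work treats known or estimable treatment probabilities thoroughly. When they are known, the prognosis need not be modeled (Tian et al. [19], Kitagawa and Tetenov [14]). Doubly robust methods (Zhao et al. [22], Athey and Wager [2], Kennedy [13]) pay the product of the errors in the prognosis and in the treatment probabilities. If the latter cannot be estimated consistently, this product is of order $\sqrt{s_1\nu}$ and nothing is gained. Pointwise error bounds yield better margin exponents (Audibert and Tsybakov [3], Luedtke and Chambaz [15]), but do not by themselves separate the treatment effect from the prognosis.

The work closest to ours avoids modeling the treatment probabilities. A single linear functional can be estimated with bias of order $s_1\nu$ (Javanmard and Montanari [11], Athey, Imbens and Wager [1]), and Cai and Guo [6] showed that this order is unavoidable in Gaussian regression. Hirshberg and Wager [9] and Gu et al. [8] obtain related results for a scalar parameter and general function classes. A rule, however, requires many functionals at once. Debiasing each coefficient and thresholding gives a bias of order $\sqrt{s_2}\,s_1\nu$ in Euclidean norm. Similarly, in the bounds of Kallus [12] for balanced policy learning, the norm of the outcome model multiplies the complexity of the class of rules.

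We show that the two costs can be made to add. Assuming only that the treatment probabilities are bounded away from zero, we obtain a reduction in Value of order
$$
\big[s_2\nu+(s_1\nu)^2\big]^{(1+\alpha)/(2+\alpha)} .
$$
For example, take $\alpha=0$, $s_1=n^{3/4}$ and $s_2=n^{1/2}$, and ignore logarithms. The best bound we can extract from the work above is $n^{-1/8}$. Ours is $n^{-1/4}$, which could not be improved even by randomizing. We then sharpen the bound and prove a matching lower bound for every $\alpha$. These gains are statistical: our estimators search over subsets and are not polynomial time algorithms.

Section 2 gives the setting and the guarantee of [17]. In Section 3 we construct weights that evaluate many rules simultaneously. Section 4 contains the finite sample guarantee and the minimax theorem, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Individualized treatment rules and the $l_1$-PLS guarantee

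We observe independent copies of $(X,A,R)$. Here $X$ is a vector of pretreatment variables, $A$ is a treatment in a finite set $\mathcal A$, and $R$ is a response for which large values are preferred. Write
$$
p(a|x)=P(A=a|X=x),\qquad Q_0(X,A)=E(R|X,A),\qquad T_0=Q_0-E(Q_0|X).
$$
We assume $p(a|x)\ge 1/S$ for a known $S$, so that $|\mathcal A|\le S$. The Value of an ITR $d$ is $V(d)=EQ_0(X,d(X))$, which has its usual causal meaning if there is no unmeasured confounding. Let $d_0$ be an optimal ITR.

The margin condition of [17] is
$$
P\Big(\max_aT_0(X,a)-\max_{a\notin\arg\max T_0(X,\cdot)}T_0(X,a)\le\epsilon\Big)\le C\epsilon^\alpha\quad\text{for all }\epsilon>0, \tag{2.1}
$$
where an empty maximum is $-\infty$. Put $\gamma=(1+\alpha)/(2+\alpha)$ and $C'=(2^{2+3\alpha}S^{1+\alpha}C)^{1/(2+\alpha)}$. Theorem 3.1 of [17] states that, under (2.1), if $Q$ is square integrable and $d(X)\in\arg\max_aQ(X,a)$, then
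$$
V(d_0)-V(d)\le C'\big[E\{Q-E(Q|X)-T_0\}^2\big]^\gamma. \tag{2.2}
$$

Let $\Phi=(\phi_1,\dots,\phi_J)=(\Phi^{(1)}(X),\Phi^{(2)}(X,A))$ be a row vector of basis functions, and partition $\theta=(\theta^{(1)},\theta^{(2)})$ accordingly. Put $\sigma_j=(E\phi_j^2)^{1/2}$, $u_j=\sup|\phi_j|$ and $L(Q)=E(R-Q)^2$, and let $\theta^*$ minimize $L(\Phi\theta)$. We write $\|\cdot\|_\infty$ for the essential supremum. The assumptions are as follows.

1. The error $\varepsilon=R-Q_0(X,A)$ satisfies $\log E(e^{y\varepsilon}|X,A)\le y^2\sigma^2/\{2(1-c|y|)\}$ whenever $c|y|<1$, for some $\sigma>0$ and $c\ge0$.
2. $\max_ju_j/\sigma_j\le U$ and $\|Q_0-\Phi\theta^*\|_\infty\le\eta$.
3. The smallest eigenvalue of the matrix with entries $E\phi_j\phi_l/(\sigma_j\sigma_l)$ is at least $\beta>0$.

They are implied by assumptions (1)–(3) of Theorem 4.1 in [17]. Normal errors satisfy assumption (1) with $c=0$.

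The data are divided into three subsamples of size $n\ge2$, and $E_n$ denotes the average over the subsample in use. Put
$$
\ell=\log(Jn),\qquad k=82\max\{c,\sigma,\eta\},\qquad\lambda_n=k\sqrt{\ell/n}.
$$
The $l_1$-PLS estimator is
$$
\hat\theta\in\arg\min_\theta\Big\{E_n(R-\Phi\theta)^2+\lambda_n\sum_j\hat\sigma_j|\theta_j|\Big\},\qquad\hat\sigma_j=(E_n\phi_j^2)^{1/2}. \tag{2.3}
$$
Define $s_0=\beta(489U)^{-1}\sqrt{n/\ell}$ and
$$
\Theta(s)=\Big\{\theta:\|\Phi(\theta-\theta^*)\|_\infty\le\eta,\ \max_j\frac{|E\phi_j\Phi(\theta-\theta^*)|}{\sigma_j}\le11\eta\sqrt{\frac\ell n},\ \|\theta\|_0\le s\Big\}.
$$
For $n\ge24U^2\ell$, Theorem 4.1 of [17] bounds the reduction in Value of the $l_1$-PLS rule, with probability at least $1-1/n$, by
$$
C'\Big[\min_{\theta\in\Theta(s_0)}\big\{L(\Phi\theta)-L(Q_0)+3\|\theta\|_0\lambda_n^2/\beta\big\}\Big]^\gamma. \tag{2.4}
$$
Under the centering condition $E(\Phi^{(2)}|X)=0$, their Theorem 4.2 gives the bound
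$$
C'\Big[\min_{\theta\in\Theta(s_0)}\big\{E(\Phi^{(2)}\theta^{(2)}-T_0)^2+5\|\theta^{(2)}\|_0\lambda_n^2/\beta\big\}\Big]^\gamma. \tag{2.5}
$$
We do not assume the centering condition anywhere below.

For functions of $(x,a)$, let $\langle F,G\rangle_n=E_n\sum_aF(X,a)G(X,a)$, $\|F\|_n^2=\langle F,F\rangle_n$ and $\|F\|^2=E\sum_aF(X,a)^2$. Let $[y]_B$ be the point of $[-B,B]$ nearest to $y$. Unless stated otherwise, $K$ denotes a constant that depends only on $S$ and may change from line to line.

## 3. Relating the reduction in Value to the error of a pilot estimator

In this section $\hat\theta$ is any vector computed from an independent subsample, and we treat it as fixed. Let $B\in(0,\infty]$ be a known bound on $\|Q_0\|_\infty$ and put $\hat Q=[\Phi\hat\theta]_B$. Let $H$ be a known finite constant with
$$
H\ge\max\{c,\sigma,\|\hat Q-Q_0\|_\infty\}. \tag{3.1}
$$
Let $\tilde p(a|x)\in[1/S,1]$ be a working guess at the treatment probabilities, and put
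$$
\omega=\|1/\tilde p-1/p\|_\infty\le S.
$$
In a trial we take $\tilde p=p$, so that $\omega=0$. If nothing is known we take $\tilde p=1/|\mathcal A|$. The method does not use $\omega$.

We estimate $\langle g,Q_0\rangle_n$ for all $g$ in a finite indexed family $\mathcal G$ of bounded functions. For $g(x,a)=1_{a=d(x)}$ this quantity is the sample version of $V(d)$. Attach to each $g$ a number $\tau_g\ge\max\{1,\log n\}$ such that $\sum_ge^{-\tau_g}\le4/n$.

For weights $w=(w_1,\dots,w_n)$ define the imbalance
$$
\mathrm{Imb}(w,F)=E_n\Big[wF(X,A)-\sum_aF(X,a)\Big].
$$
The possible errors of the pilot are represented by the functions $f_\theta=\big[[\Phi\theta]_B-\hat Q\big]_H$. Call $w\in[1,S]^n$ *balanced* if
$$
|\mathrm{Imb}(w,gf_\theta)|\le15S\|g\|_n\Big(H\sqrt{\tau_g/n}+|\theta-\hat\theta|_u\sqrt{\ell/n}\Big)\quad\text{for all }g\in\mathcal G,\ \theta\in\mathbb R^J, \tag{3.2}
$$
where $|\theta|_u=\sum_ju_j|\theta_j|$.

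Let $\hat w$ minimize $\max_i|w_i-1/\tilde p(A_i|X_i)|$ over the compact convex set of balanced weights, with ties broken by Euclidean norm. If the set is empty, put $\hat w_i=1/\tilde p(A_i|X_i)$. Our estimator, which is linear in $g$, is
$$
\hat\psi(g)=\langle g,\hat Q\rangle_n+E_n\big[\hat w\,g(X,A)\{R-\hat Q(X,A)\}\big].
$$
Its bias is governed by
$$
b=\min_{\theta\in\mathbb R^J}\Big\{\omega\,[L(\Phi\theta)-L(Q_0)]^{1/2}+|\theta-\hat\theta|_u\sqrt{\ell/n}\Big\}. \tag{3.3}
$$

**Theorem 3.1.** *Suppose assumption (1) and (3.1) hold. With probability at least $1-24/n$, for all $g\in\mathcal G$,*
$$
|\hat\psi(g)-\langle g,Q_0\rangle_n|\le K\|g\|_n\Big(H\sqrt{\tau_g/n}+b\Big)+cS\|g\|_\infty\tau_g/n. \tag{3.4}
$$

The proof is in Appendix A.1.

**Remarks.**

(1) Weights defined by balance constraints appear in Zubizarreta [23]. Combining them with a pilot fit, and analyzing them by comparison with the true inverse probabilities, are ideas of [1, 9, 12].

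(2) The important feature of (3.4) is that $b$ is not multiplied by $\sqrt{\tau_g}$. Balancing each product $g\phi_j$ separately would produce that factor. The constraint (3.2) avoids it by balancing the truncated functions $f_\theta$. Their expected maximal imbalance is controlled by an $l_1$ radius, whereas the deviations from this expectation are controlled by $H$.

Now let $\mathcal D$ be a fixed finite class of ITRs. Take $\mathcal G$ to consist of the differences $1_{a=d(x)}-1_{a=d'(x)}$, with $\tau_g=\log(n|\mathcal D|^2)$. Let $\hat d_{\mathcal D}$ maximize $\hat\psi(1_{a=d(x)})$ over $\mathcal D$. Let $\Gamma(x)$ be the difference between the two largest of the numbers $Q_0(x,a)$, so that a tie gives $\Gamma(x)=0$.

**Theorem 3.2.** *Suppose assumption (1) and (3.1) hold, $n\ge3$, $2B\le H$, and $P(\Gamma(X)\le\epsilon)\le C\epsilon^\alpha$ for all $\epsilon>0$. With probability at least $1-K/n$,*
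$$
V(d_0)-V(\hat d_{\mathcal D})\le2\min_{d\in\mathcal D}\{V(d_0)-V(d)\}+KC'\Big[\frac{H^2\log(n|\mathcal D|)}n+b^2\Big]^\gamma .
$$

The proof is in Appendix A.2. Given Theorem 3.1, it is the usual margin argument of Tsybakov [20].

## 4. Estimation via balanced refitting

### 4.1. Performance guarantee for the refitted rule

Compute $\hat\theta$ by (2.3) on the first subsample. If $B=\infty$, put $H=k$ and $\bar s=s_0$. If $B<\infty$, put
$$
H=\max\{k,2B\},\qquad\bar s=\max\Big\{s_0,\ \frac{\kappa_0\beta n}{100\,U^2\ell\log^2n}\Big\},
$$
where $\kappa_0\in(0,1]$ is the absolute constant of Lemma A.1.

The treatment effect is refitted on the second subsample. A candidate is indexed by $m=(M,z)$, where $M$ is a set of at most $n$ indices of $\Phi^{(2)}$ and $z\in\{-n^4,\dots,n^4\}^M$. Its coefficient vector $\vartheta_m$ vanishes outside $M$, and
$$
\vartheta_{m,j}=\hat\theta_j+z_jH/(nu_j),\qquad j\in M.
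$$
Let $\mathsf CF(x,a)=F(x,a)-|\mathcal A|^{-1}\sum_{a'}F(x,a')$. This operation does not involve $p$. Define
$$
F_m=\mathsf C\hat Q+\mathsf C\big[\mathsf C(\Phi^{(2)}\vartheta_m-\hat Q)\big]_{2H},\qquad\ell_m=6|M|\ell.
$$
Construct $\hat\psi$ for the family of differences $F_m-F_{m'}$, $m\ne m'$, with $\tau_g=2(\ell_m+\ell_{m'})$. For a sufficiently large constant $K_0$ depending only on $S$, let
$$
\hat m\in\arg\min_m\big\{\|F_m\|_n^2-2\hat\psi(F_m)+K_0H^2\ell_m/n\big\},\qquad\check d(x)\in\arg\max_aF_{\hat m}(x,a). \tag{4.1}
$$

Write $T_\vartheta=\Phi^{(2)}\vartheta-E(\Phi^{(2)}\vartheta|X)$. Let $\Xi_n$ be the set of $\vartheta$ with $\sigma_j|\vartheta_j-\theta^*_j|\le nH$ whenever $\vartheta_j\ne0$. This restriction only excludes extremely large coefficients.

**Theorem 4.1.** *Suppose (2.1) and assumptions (1)–(3) hold, $n\ge24U^2\ell$, $\bar s\ge1$, and $\Theta(\bar s)$ is nonempty. With probability at least $1-K/n$,*
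$$
V(d_0)-V(\check d)\le KC'\Big[\inf_{\vartheta\in\Xi_n}\Big\{E(T_\vartheta-T_0)^2+\frac{H^2\|\vartheta\|_0\ell}n\Big\}+\min_{\theta\in\Theta(\bar s)}\mathcal B(\theta)\Big]^\gamma, \tag{4.2}
$$
*where*
$$
\mathcal B(\theta)=\omega^2\{L(\Phi\theta)-L(Q_0)\}+\min\Big\{\omega^2,\frac{U^2\|\theta\|_0\ell}{\beta n}\Big\}\frac{\|\theta\|_0\lambda_n^2}\beta .
$$

The proof is in Appendix A.3.

**Remarks.**

(1) Take $B=\infty$, so that $H^2\ell/n=\lambda_n^2$. For $\theta\in\Theta(s_0)$ we have $\theta^{(2)}\in\Xi_n$ and $E(T_{\theta^{(2)}}-T_0)^2\le L(\Phi\theta)-L(Q_0)$. Since $\beta\le1$, inequality (4.2) implies the bound (2.4) up to constants, whatever $\tilde p$ is. In a trial $\mathcal B=0$, and under centering (4.2) also implies (2.5) up to constants. The new content lies in the case $\omega>0$.

(2) Suppose $Q_0=\Phi\theta^*$ with $\|\theta^*\|_0\le\bar s$, and nothing is known about $p$ beyond $p\ge1/S$. Treating $H$, $U$ and $\beta$ as constants, the expression in brackets is at most of order
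$$
\|\theta^{*(2)}\|_0\,\ell/n+\big(\|\theta^*\|_0\,\ell/n\big)^2 .
$$
Thus, for a correct model, the rate in (2.5) holds without centering throughout the range $\|\theta^*\|_0\le s_0$. For bounded $Q_0$ it persists up to total sparsity of order $\{\|\theta^{*(2)}\|_0\,n/\ell\}^{1/2}$. Theorem 4.2 shows that this threshold is sharp at $\alpha=0$.

(3) $\mathcal B(\theta)$ is never larger than the doubly robust product of $\omega^2$ and the usual bound on the excess prediction error. A good guess $\tilde p$ therefore helps, and it also protects against a misspecified prognostic model.

### 4.2. The minimax reduction in Value

Let $\mathcal A=\{-1,1\}$, let $X\in[-1,1]^{J/2}$ be a row vector, and let $\Phi=(X,AX)$. Let $\mathcal P$ be the set of distributions for which
$$
R=X\theta^{(1)}+AX\theta^{(2)}+\varepsilon,\qquad\|\theta^{(1)}\|_0\le s_1,\quad\|\theta^{(2)}\|_0\le s_2,
$$
with $\varepsilon$ standard normal and independent of $(X,A)$, and for which
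$$
E(X^TX)\succeq I/2,\qquad p(a|X)\ge1/4,\qquad\|Q_0\|_\infty\le2,\qquad P(2|X\theta^{(2)}|\le\epsilon)\le\epsilon^\alpha\ \text{ for all }\epsilon>0.
$$
With $\nu=\log J/n$, define
$$
r_n=\min\Big\{s_2\sqrt\nu+\sqrt{s_2}\,s_1\nu,\ \ (s_2\nu)^{2/(4+\alpha)}+(s_1\nu)^{2/(2+\alpha)}\Big\}^{1+\alpha}. \tag{4.3}
$$

**Theorem 4.2.** *Fix $\alpha\ge0$ and $\zeta\in(0,1)$. There are constants $K$ and $n_0$, depending only on $\alpha$ and $\zeta$, such that the following hold whenever $n\ge n_0$, $2\le s_2\le s_1$, $s_1\log J\le n^{1-\zeta}$ and $J\ge n^\zeta$.*

*(a) There is an estimated ITR $\hat d$, based on $3n$ observations, such that*
$$
\sup_{P\in\mathcal P}\mathbf P\{V(d_0)-V(\hat d)>Kr_n\}\le K/n.
$$

*(b) If also $J\ge s_1^8$, then every estimated ITR $\hat d$ based on $3n$ observations satisfies*
$$
\sup_{P\in\mathcal P}\mathbf P\{V(d_0)-V(\hat d)\ge r_n/K\}\ge1/3.
$$

The two parts are proved in Appendices A.4 and A.5.

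**Remarks.**

(1) For $\alpha=0$ the minimax rate is $\sqrt{s_2\log J/n}+s_1\log J/n$.

(2) The two terms of (4.3) that do not contain $s_1$ are incurred in a randomized trial as well. We prove them to make the characterization complete. Our subject is the two terms that contain $s_1$, which give the price of not knowing how treatments were assigned.

(3) When $(s_1\nu)^{2/(2+\alpha)}$ determines the minimum, $r_n$ is of order $[(s_1\nu)^2]^\gamma$. Hence neither the square in $\mathcal B$ nor the exponent applied to it in (4.2) can be improved.

## 5. Discussion

The separation of treatment effect from prognosis found in [17] survives without knowledge of the treatment probabilities, and (4.3) says how far it survives. Several limitations remain. The constraints (3.2) and the search (4.1) are computationally expensive, and we do not know whether the same rates are attainable in polynomial time. The rule in Theorem 4.1 does not use the sparsities or the margin exponent, but the rule in Theorem 4.2(a) does. The lower bound requires $J\ge s_1^8$, an exponent we have not tried to optimize. Finally, we have not shown that the dependence of (4.2) on intermediate values of $\omega$ is optimal.

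## Appendix

We use the inequalities of Hoeffding and Bernstein, the bounded differences inequality, symmetrization and the contraction principle in their standard forms; see Boucheron, Lugosi and Massart [4]. By assumption (1), if $y_1,\dots,y_n$ depend only on the pairs $(X_i,A_i)$, then with probability at least $1-2e^{-\tau}$,
$$
|E_n(y\varepsilon)|\le\sigma(2\tau E_ny^2/n)^{1/2}+c\max_i|y_i|\,\tau/n. \tag{A.1}
$$

### A.1. Proof of Theorem 3.1

Let $w^0_i=1/p(A_i|X_i)$. Given $X_1,\dots,X_n$, the quantity $\mathrm{Imb}(w^0,F)$ is an average of independent centered variables. We first show that $w^0$ is balanced with high probability.

Fix $g$. For integers $h\ge0$ put $\rho_h=2^hH/\sqrt\ell$ and
$$
Z_h=\sup_{|\theta-\hat\theta|_u\le\rho_h}|\mathrm{Imb}(w^0,gf_\theta)|.
$$
Each $f_\theta(X_i,A_i)$ is a 1-Lipschitz function of $\Phi(X_i,A_i)(\theta-\hat\theta)$ that vanishes at zero. Let $\xi_i$ be independent uniform signs. Symmetrization, contraction and the sub-Gaussian maximal inequality give, conditionally on the $X_i$,
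$$
EZ_h\le4\rho_hE\max_j|E_n(\xi w^0g\phi_j/u_j)|\le4\rho_hS\|g\|_n\sqrt{2\ell/n}.
$$
Changing $A_i$ changes $Z_h$ by at most $2SH\max_a|g(X_i,a)|/n$. Hence, except with probability $e^{-\tau_g-h}$,
$$
Z_h\le S\|g\|_n\sqrt{2/n}\,\big(4\rho_h\sqrt\ell+H\sqrt{\tau_g+h}\big)\le S\|g\|_n\sqrt{2/n}\,\big(5\rho_h\sqrt\ell+H\sqrt{\tau_g}\big).
$$
Given $\theta$, take the least $h$ with $|\theta-\hat\theta|_u\le\rho_h$. Then $\rho_h\sqrt\ell\le H+2|\theta-\hat\theta|_u\sqrt\ell$, and (3.2) follows. Summing over $h$ and $g$, we find that $w^0$ is balanced except with probability $7/n$. In that case $\hat w$ is balanced and $\max_i|\hat w_i-w_i^0|\le2\omega$.

Let $\theta$ attain the minimum in (3.3), and put $e=Q_0-\hat Q-f_\theta$. By (3.1), $Q_0-\hat Q=[[Q_0]_B-\hat Q]_H$. Therefore $|e|\le\min\{2H,|Q_0-\Phi\theta|\}$. We have the decomposition
$$
\hat\psi(g)-\langle g,Q_0\rangle_n=E_n(\hat wg\varepsilon)+\mathrm{Imb}(\hat w,gf_\theta)+\mathrm{Imb}(w^0,ge)+E_n\{(\hat w-w^0)ge\}.
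$$

The weights do not depend on the responses in this subsample. By (A.1), the first term is at most $S\sigma\|g\|_n\sqrt{2\tau_g/n}+cS\|g\|_\infty\tau_g/n$ in absolute value, except with probability $2e^{-\tau_g}$. The second term is bounded by (3.2). By Hoeffding's inequality, the third is at most $2SH\|g\|_n\sqrt{2\tau_g/n}$ in absolute value, except with probability $2e^{-\tau_g}$.

The fourth term is at most $2\omega\|g\|_n(E_ne^2)^{1/2}$ in absolute value. By Bernstein's inequality, except with probability $1/n$,
$$
E_ne^2\le2\{L(\Phi\theta)-L(Q_0)\}+KH^2\log n/n.
$$
Since $\omega\le S$ and $\tau_g\ge\log n$, a union bound gives (3.4). □

### A.2. Proof of Theorem 3.2

Put $\tau=\log(n|\mathcal D|^2)$, $\epsilon_n=H\sqrt{\tau/n}+b$ and $\rho(d)=V(d_0)-V(d)$. Consider $d,d'\in\mathcal D$, their difference $g\in\mathcal G$, and $\pi=P(d(X)\ne d'(X))$. By Bernstein's inequality, with probability at least $1-K/n$, all pairs satisfy
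$$
\|g\|_n^2\le K(\pi+\tau/n),\qquad|\langle g,Q_0\rangle_n-V(d)+V(d')|\le KH\big(\sqrt{\pi\tau/n}+\tau/n\big).
$$
Apply these bounds and (3.4) to $d=\hat d_{\mathcal D}$ and to a minimizer $d'=d_*$ of $\rho$ over $\mathcal D$. Since $\hat\psi(g)\ge0$,
$$
\rho(\hat d_{\mathcal D})\le\rho(d_*)+K\sqrt\pi\,\epsilon_n+K\epsilon_n^2/H.
$$
For every $y>0$ and every ITR $d$, the margin assumption gives $P(d\ne d_0)\le Cy^\alpha+\rho(d)/y$. Thus
$$
K\sqrt\pi\,\epsilon_n\le\frac{y\pi}3+\frac{K\epsilon_n^2}y\le\frac{\rho(\hat d_{\mathcal D})+\rho(d_*)}3+Cy^{1+\alpha}+\frac{K\epsilon_n^2}y .
$$
The choice $y=(\epsilon_n^2/C)^{1/(2+\alpha)}$ gives
$$
\rho(\hat d_{\mathcal D})\le2\rho(d_*)+KC^{1/(2+\alpha)}\epsilon_n^{2\gamma}+K\epsilon_n^2/H.
$$
Because $\Gamma\le H$, we have $CH^\alpha\ge1$, and so $H(\epsilon_n/H)^{2\gamma}\le C^{1/(2+\alpha)}\epsilon_n^{2\gamma}$. If $\epsilon_n\le H$, this absorbs the last term. If $\epsilon_n>H$, it shows that the theorem follows from $\rho\le H$. □

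### A.3. Proof of Theorem 4.1

We use Theorem 1.1 of Brugiapaglia et al. [5], which provides absolute constants $c_0,c_1,c_2>0$ with the following property. Let $Z_1,\dots,Z_n$ be independent copies of a row vector $Z\in[-U,U]^J$. Let $\mathcal T\subset\{v:\|v\|_1\le\sqrt r\}$ and $\delta\in(0,c_2)$, and suppose
$$
n\ge c_0U^2\delta^{-2}r\log(eJ)\log^2(rU^2/\delta).
$$
Then, with probability at least $1-2\exp\{-\delta^2n/(rU^2)\}$,
$$
\sup_{v\in\mathcal T}|(E_n-E)(Zv)^2|\le c_1\delta\Big\{1+\sup_{v\in\mathcal T}E(Zv)^2\Big\}.
$$
Taking $\delta$ to be a small constant and $\mathcal T=\{v:\|v\|_1^2\le r,\ E(Zv)^2=1\}$ gives the next lemma.

**Lemma A.1.** *There is an absolute constant $\kappa_0\in(0,1]$ such that, if $r,U\ge1$ and $U^2r\ell\log^2n\le\kappa_0n$, then with probability at least $1-2/n$,*
$$
E_n(Zv)^2\ge\tfrac12E(Zv)^2\quad\text{whenever }\|v\|_1^2\le rE(Zv)^2 .
$$

The following bound for the pilot is proved by the standard argument.

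**Lemma A.2.** *Under the conditions of Theorem 4.1, fix $\theta\in\Theta(\bar s)$ and put $s=\|\theta\|_0$. With probability at least $1-K/n$, condition (3.1) holds and*
$$
\sum_j\sigma_j|\hat\theta_j-\theta_j|\le35s\lambda_n/\beta,\qquad E\{\Phi(\hat\theta-\theta)\}^2\le13s\lambda_n^2/\beta.
$$

*Proof.* Rescale so that $\sigma_j=1$. Bernstein's inequality and $n\ge24U^2\ell$ give, except with probability $2/n^2$,
$$
\max_{j,l}|(E_n-E)\phi_j\phi_l|\le2U\sqrt{\ell/n}+4U^2\ell/(3n)\le2.3\,U\sqrt{\ell/n}. \tag{A.2}
$$
In particular $1/2\le\hat\sigma_j^2\le3/2$.

Note that $\|Q_0-\Phi\theta\|_\infty\le2\eta$. By (A.1) and Bernstein's inequality, except with further probability $4/n$, all $j$ satisfy
$$
|E_n\varepsilon\phi_j|\le2\max\{c,\sigma\}\sqrt{\ell/n},\qquad|(E_n-E)(Q_0-\Phi\theta)\phi_j|\le4\eta\sqrt{\ell/n}.
$$
Also $|E(Q_0-\Phi\theta)\phi_j|=|E\phi_j\Phi(\theta^*-\theta)|\le11\eta\sqrt{\ell/n}$. Together these give $\max_j|E_n(R-\Phi\theta)\phi_j|\le\lambda_n/4$.

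Let $\Delta=\hat\theta-\theta$ and $f=\Phi\Delta$, and let $M$ be the support of $\theta$. Comparing the criterion (2.3) at $\hat\theta$ and at $\theta$ yields
$$
E_nf^2\le\lambda_n\big(1.75\|\Delta_M\|_1-0.2\|\Delta_{M^c}\|_1\big).
$$
Hence $\|\Delta\|_1\le10\|\Delta_M\|_1\le10(sEf^2/\beta)^{1/2}$.

It follows that $E_nf^2\ge Ef^2/2$. For $s\le s_0$ this is a consequence of (A.2), since $230/489<1/2$. For $s_0<s\le\bar s$ it holds on the event of Lemma A.1 with $r=100s/\beta$. Therefore $(Ef^2)^{1/2}\le3.5\lambda_n\sqrt{s/\beta}$, and both displayed bounds follow.

If $B<\infty$, condition (3.1) is immediate. If $B=\infty$, then $s\le s_0$ and
$$
\|\hat Q-Q_0\|_\infty\le2\eta+U\|\Delta\|_1\le2\eta+35k/489\le k.\qquad\square
$$

*Proof of Theorem 4.1.* Let $\theta$ minimize the lower semicontinuous function $\mathcal B$ over the compact set $\Theta(\bar s)$. Condition on a first subsample for which the conclusions of Lemma A.2 hold. Evaluating (3.3) at $\theta$ and at $\hat\theta$ gives
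$$
b^2\le K\mathcal B(\theta). \tag{A.3}
$$

There are at most $\{J(2n^4+1)\}^r\le e^{5r\ell}$ candidates with $|M|=r$, so $\sum_me^{-\ell_m}\le2$. Moreover $\ell_m+\ell_{m'}\ge\log n$ when $m\ne m'$. Thus the numbers $\tau_g$ meet the requirements of Section 3.

Put $F^*=\mathsf CQ_0$. For each $x$, the operator $\mathsf C$ is an orthogonal projection on $\mathbb R^{\mathcal A}$, and $|\mathsf C(Q_0-\hat Q)|\le2H$ almost surely. Consequently
$$
\sum_a(F_m-F^*)^2\le\min\Big\{16SH^2,\ \sum_a\{\mathsf C(\Phi^{(2)}\vartheta_m-Q_0)\}^2\Big\}. \tag{A.4}
$$
In addition, $\|F_m-F_{m'}\|_\infty\le8H$ and $\langle F_m,Q_0\rangle_n=\langle F_m,F^*\rangle_n$.

Fix $m\ne\hat m$ and put $g=F_{\hat m}-F_m$. By (4.1),
$$
\|F_{\hat m}-F^*\|_n^2+\frac{K_0H^2\ell_{\hat m}}n\le\|F_m-F^*\|_n^2+\frac{K_0H^2\ell_m}n+2|\hat\psi(g)-\langle g,Q_0\rangle_n|.
$$
Since $c\|g\|_\infty\le8H^2$, Theorem 3.1 bounds the last term by
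$$
\tfrac14\|g\|_n^2+K_1\{H^2(\ell_m+\ell_{\hat m})/n+b^2\},
$$
where $K_1$ depends only on $S$. Use $\|g\|_n^2\le2\|F_{\hat m}-F^*\|_n^2+2\|F_m-F^*\|_n^2$ and take $K_0\ge2K_1$. Then
$$
\|F_{\hat m}-F^*\|_n^2+\frac{K_0H^2\ell_{\hat m}}n\le3\|F_m-F^*\|_n^2+\frac{3K_0H^2\ell_m}n+2K_1b^2. \tag{A.5}
$$

By (A.4) and Bernstein's inequality, with probability at least $1-4/n$, every candidate $m'$ satisfies
$$
\big|\|F_{m'}-F^*\|_n^2-\|F_{m'}-F^*\|^2\big|\le\tfrac12\|F_{m'}-F^*\|^2+K_2H^2(\ell_{m'}+\log n)/n,
$$
where $K_2$ depends only on $S$. Apply this to $m$ and $\hat m$, and use $\log n\le\ell_m+\ell_{\hat m}$. If $K_0\ge5K_2$, the left side of (A.5) absorbs all terms in $\ell_{\hat m}$. We obtain
$$
\|F_{\hat m}-F^*\|^2\le K\{\|F_m-F^*\|^2+H^2\ell_m/n+b^2\}. \tag{A.6}
$$
Both (A.5) and (A.6) are trivial when $m=\hat m$.

Now let $\vartheta\in\Xi_n$ have support $M$ with $|M|\le n$. We have $U\le\sqrt n$, $\lambda_n\le H$ and $1/\beta\le\bar s/\beta\le n$. Hence, for $j\in M$,
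$$
u_j|\vartheta_j-\hat\theta_j|\le U\big(nH+\eta/\sqrt\beta+35\bar s\lambda_n/\beta\big)\le37n^{3/2}H\le n^3H.
$$
So some candidate $m=(M,z)$ satisfies $\|\Phi^{(2)}(\vartheta_m-\vartheta)\|_\infty\le|M|H/n$. Also
$$
\|\mathsf C(\Phi^{(2)}\vartheta-Q_0)\|^2=\|\mathsf C(T_\vartheta-T_0)\|^2\le S\,E(T_\vartheta-T_0)^2.
$$
Combining these facts with (A.3), (A.4) and (A.6),
$$
\|F_{\hat m}-F^*\|^2\le K\big\{E(T_\vartheta-T_0)^2+H^2\|\vartheta\|_0\ell/n+\mathcal B(\theta)\big\}.
$$
If $|M|>n$, the same inequality follows directly from (A.4).

Finally, $Q_0-F^*$ depends only on $X$, so
$$
E\{F_{\hat m}-E(F_{\hat m}|X)-T_0\}^2=E\,\mathrm{var}(F_{\hat m}-F^*|X)\le\|F_{\hat m}-F^*\|^2.
$$
Inequality (2.2) completes the proof. □

### A.4. Proof of Theorem 4.2(a)

From now on $K$ may depend on $\alpha$ and $\zeta$, and $n$ is large. Every $P\in\mathcal P$ satisfies assumptions (1)–(3) with $c=0$, $\sigma=\eta=1$, $U=\sqrt2$ and $\beta=1/4$. We take $S=4$, $B=2$ and $\tilde p=1/2$. The true parameter belongs to $\Theta(\bar s)$, and $\ell/n\le K\nu$. Lemma A.2 therefore gives $b\le Ks_1\nu$. Each event used below has probability at least $1-K/n$.

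On the second subsample apply (4.1) to the candidates with $|M|\le s_2$, using the untruncated functions $F_m(x,a)=a\,x\vartheta_m$. The proof of (A.5) used boundedness only to control $c\|g\|_\infty$, which is now zero. So (A.5) holds. Compare with the candidate that rounds $\theta^{(2)}$. Then $\check\vartheta=\vartheta_{\hat m}$ satisfies
$$
E_n\{X(\check\vartheta-\theta^{(2)})\}^2\le K\{s_2\nu+(s_1\nu)^2\}.
$$
Every $2s_2$-sparse vector $v$ satisfies $\|v\|_1^2\le4s_2E(Xv)^2$. Lemma A.1 with $r=4s_2$ thus gives
$$
\|\check\vartheta-\theta^{(2)}\|_1\le\rho:=K\big(s_2\sqrt\nu+\sqrt{s_2}\,s_1\nu\big).
$$

Put $t=(s_2\nu)^{2/(4+\alpha)}+(s_1\nu)^{2/(2+\alpha)}$, which is at most one. If $\rho\le t$, use the rule $\mathrm{sign}(x\check\vartheta)$. It errs only where $|x\theta^{(2)}|\le\rho$, so its reduction in Value is at most $(2\rho)^{1+\alpha}\le Kr_n$.

If $t<\rho$, we select from a net of plug-in rules, as in [3], built by Maurey's sampling argument [16]. Let $N=\lceil\rho^2/t^2\rceil$. Let $\mathcal D$ consist of the rules
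$$
\mathrm{sign}\Big\{x\Big(\check\vartheta+\frac\rho N\sum_{i=1}^Ne_i\Big)\Big\},
$$
where each $e_i$ is zero or a signed coordinate vector.

Draw the $e_i$ independently with mean $(\theta^{(2)}-\check\vartheta)/\rho$. By Hoeffding's inequality, the resulting rule is suboptimal at $x$ with probability at most $\exp\{-(x\theta^{(2)})^2/(2t^2)\}$. Hence some $d\in\mathcal D$ satisfies
$$
V(d_0)-V(d)\le\sum_{i\ge0}\{2(i+1)t\}^{1+\alpha}e^{-i^2/2}\le Kt^{1+\alpha}.
$$

Next, $(s_1\nu)^2\le t^{2+\alpha}$, and
$$
\rho\sqrt\nu\le K\{s_2\nu+(s_1\nu)^2\}\le Kt^{2+\alpha/2}.
$$
It follows that
$$
\log(n|\mathcal D|)/n+b^2\le K\{\rho^2\nu/t^2+(s_1\nu)^2\}\le Kt^{2+\alpha}.
$$
Theorem 3.2, applied on the third subsample, gives a reduction in Value of at most $Kt^{1+\alpha}\le Kr_n$. □

### A.5. Proof of Theorem 4.2(b)

As in Robins et al. [18] and Cai and Guo [6], we perturb the prognosis and the treatment assignment together and average over the perturbations. Here the perturbation must also be concentrated on a rare subgroup, while the covariates remain bounded and well conditioned.

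Put $\delta=\kappa\sqrt\nu$, where $\kappa>0$ is a small constant, and $W=\lfloor J^{1/4}\rfloor\ge s_1^2$. A *random sign* is uniform on $\{-1,1\}$. A quantity is *polynomially small* if it is $O(n^{-\zeta'})$ for some $\zeta'>0$ depending only on $\alpha$ and $\zeta$. All $o(\cdot)$ terms are uniform over the parameters allowed in the theorem.

**Two building blocks.** Each block generates $\chi\in\{-1,1\}^N$, a treatment $A$ and a response $R'$. Write $Y=\sum_i\chi_i$. The block has a scale $u>0$, and $v=Nu^2$ is assumed polynomially small.

In the *plain block* $(N,u)$, the variables $\chi_1,\dots,\chi_N,A$ are independent random signs and $R'=uY+\varepsilon$.

The *confounded block* $(N,u,\varsigma)$, with $\varsigma=\pm1$, uses an even integer $D\ge8$ with $D/2\le Nu\le2D$. Let $Y_0$ be a sum of $N$ independent random signs conditioned on $|uY_0|\le1$, and let $A$ be an independent random sign. Put $Y=Y_0-\varsigma AD$, draw $\chi$ uniformly given its sum $Y$, and set
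$$
R'=uY+\varsigma uDA+\varepsilon=uY_0+\varepsilon.
$$
This is possible because $D$ is even, $1/u\le N/4$ and $uD\le2v$. The coefficient of $A$ is $\varsigma uD$, but the law of $(A,R')$ does not depend on $\varsigma$.

The *reference law* of a block keeps the distribution of $(A,R')$ and replaces $\chi$ by independent random signs. Let $E^\circ$ denote expectation under it, and let $\Lambda(\chi,A,R')$ be the density of the block with respect to it.

**Lemma A.3.** *In either block the following hold.*

*(i) $P(|uY|>1/6)=o(1/n)$, and $P(A=a|\chi)\ge1/4$ when $|uY|\le1/6$.*

*(ii) The density of $\chi$ with respect to the uniform law is $1+o(1)$ on $\{|uY|\le v^{1/4}\}$, a set of uniform probability $1-o(1)$.*

*(iii) Under the reference law, let $\chi'$ share $Z$ specified entries with $\chi$, its other entries being new independent random signs. Then, for an absolute constant $K$,*
$$
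E^\circ\Lambda(\chi,A,R')\Lambda(\chi',A,R')\le1+KZu^2 .
$$

*Proof.* For the plain block, (i) and (ii) follow from the inequalities of Hoeffding and Chebyshev.

For the confounded block, let $\varphi$ be the mass function of a sum of $N$ random signs. We have $\varphi(y+2)/\varphi(y)=(1-x)/(1+x)$ with $x=(y+1)/(N+1)$. The logarithm of this ratio is at most $3|x|$ in absolute value when $|x|\le1/2$. Summing $D/2$ such terms gives, for $u|y|\le1+2v$,
$$
\Big|\log\frac{\varphi(y\pm D)}{\varphi(y)}\Big|\le\frac{3D(|y|+D)}{2N}\le3u|y|+6v. \tag{A.7}
$$
When $|uY|\le1/6$, the log odds of treatment are therefore at most $1+12v\le\log3$ in absolute value. The tail bound in (i) follows from Hoeffding's inequality for $Y_0$, since $|uY-uY_0|\le2v$.

Let $\varrho_a(y)$ be the density of $\chi$ given $A=a$, with respect to the uniform law, at a point with sum $y$. The conditioning in the definition of $Y_0$ removes probability at most $v$. Thus (A.7) gives
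$$
0\le\varrho_a(y)\le K,\qquad|\varrho_a(y)-1|\le K(u|y|+v)\quad\text{for all }y. \tag{A.8}
$$
For $u|y|>1/2$, the second inequality is a consequence of the first. This proves (ii).

We next show that $E^\circ\Lambda^2\le1+Kv$. Let $\mathfrak n$ be the standard normal density. In both blocks, Jensen's inequality shows that the density $f_{R'}$ of $R'$ is at least $e^{-v/2}\mathfrak n$. Hence, for every real $h$,
$$
\int\mathfrak n(r-h)^2/f_{R'}(r)\,dr\le e^{v/2+h^2}.
$$
For the plain block this gives $E^\circ\Lambda^2\le e^{v/2}(1-2v)^{-1/2}\le1+Kv$. For the confounded block, $|uy+\varsigma auD|\le1$ wherever $\varrho_a(y)\ne0$. Using (A.8) and $E^\circ\varrho_A(Y)=1$, we get
$$
E^\circ\Lambda^2\le E^\circ\big[\varrho_A(Y)^2\{1+K(v+u^2Y^2)\}\big]\le1+Kv.
$$

The last step is the variance inequality of Hoeffding [10]. Expand $\Lambda$ in the orthonormal products $\prod_{i\in M}\chi_i$, with coefficients depending on $(A,R')$. The constant coefficient is one, and by symmetry the other coefficients depend on $M$ only through $|M|$. Only subsets of the shared positions contribute to the expectation in (iii). Among the subsets of size $r\ge1$, they form a fraction $\binom Zr/\binom Nr\le Z/N$. The expectation is therefore at most $1+(Z/N)Kv$. □

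**Features shared by the two constructions.** The first covariate $X_1$ takes the values 0 and 1, and $AX_1$ has coefficient one. A patient is *rare* if $X_1=0$ and *common* if $X_1=1$. Rare patients have probability $\mu=t^\alpha/10$, where $t$ is polynomially small. Covariates whose law is not otherwise specified are independent random signs.

The active covariates are selected by a vector $\pi$ of at most $3s_1$ independent labels, each uniform on $\{1,\dots,W\}$. Replacing every block by its reference law gives a law $P^\circ$ that does not depend on $\pi$. Let $\Lambda_\pi$ be the density of one observation with respect to $P^\circ$, and let $Z(\pi,\pi')$ count the labels on which $\pi$ and $\pi'$ agree. We will verify that
$$
E^\circ\Lambda_\pi\Lambda_{\pi'}\le1+K\delta^2Z(\pi,\pi'). \tag{A.9}
$$
Choose $\kappa$ so small that $3nK\delta^2\le\frac14\log W$. The chi-squared divergence of the mixture over $\pi$ of the sample laws from $(P^\circ)^{\otimes3n}$ is then at most
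$$
E\,W^{Z(\pi,\pi')/4}-1\le\exp(3s_1W^{-3/4})-1=o(1). \tag{A.10}
$$

To obtain members of $\mathcal P$, condition each law on the event that $|X\theta^{(1)}|\le1/6$ and that, for a common patient, $|X\theta^{(2)}-1|\le1/6$. In both constructions this event has probability $1-o(1/n)$, by Lemma A.3(i) and Hoeffding's inequality. Conditioning therefore changes the sample law by $o(1)$ in total variation. The event depends only on $X$, so $Q_0$, $p$ and the independence of $\varepsilon$ are unaffected.

We check the remaining requirements of $\mathcal P$. Lemma A.3(i) gives $p\ge1/4$. Common patients have $|Q_0|\le2$ and $2|X\theta^{(2)}|\ge1$. Rare patients will have $|Q_0|\le2$ and, if $\alpha>0$, $2|X\theta^{(2)}|\ge t$. This gives the margin condition.

For the eigenvalue condition, the covariates of a common patient will be orthonormal under $P^\circ$. They consist of $X_1=1$, possibly a vector $G$, and random signs independent of $G$. By Lemma A.3(ii), their density after conditioning is at least $1-o(1)$ on an event $\mathcal E$ that depends only on the signs and has reference probability $1-o(1)$. Write a linear form as $h_1(G)+h_2$, with $h_2$ linear in the signs. Since $E^\circ h_2^4\le3(E^\circ h_2^2)^2$, for a common patient we have
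$$
E^\circ(h_1+h_2)^21_{\mathcal E^c}\le2P^\circ(\mathcal E^c)E^\circ h_1^2+2\{3P^\circ(\mathcal E^c)\}^{1/2}E^\circ h_2^2=o(1)\,E^\circ(h_1+h_2)^2 .
$$
Thus $E(X^TX)\succeq\{1-\mu-o(1)\}I\succeq I/2$.

**First construction: confounding.** Assume $s_1\delta\ge10$. We prove a lower bound of order
$$
\min\big\{s_2\sqrt\nu+\sqrt{s_2}\,s_1\nu,\ (s_1\nu)^{2/(2+\alpha)}\big\}^{1+\alpha}. \tag{A.11}
$$
Let $D$ be the largest even integer not exceeding $s_1\delta$. Let $q$ be the largest integer such that
$$
q\min\{q,D\}\le s_2-1\quad\text{and}\quad q^{2+\alpha}(D\delta)^\alpha\le1.
$$
Then $1\le q\le s_1$. Put $N=\lfloor s_1/q\rfloor$ and $t=qD\delta$. These choices give
$$
D/2\le qN\delta\le2D,\qquad\mu q^2\le1,\qquad t\le(D\delta)^{2/(2+\alpha)}.
$$
By the maximality of $q$,
$$
2t\ge\min\Big\{\max\big\{(s_2-1)\delta,\sqrt{s_2-1}\,D\delta\big\},\ (D\delta)^{2/(2+\alpha)}\Big\}.
$$
Since $D\delta$ is of order $s_1\nu$, the quantity $t^{1+\alpha}$ is at least a constant multiple of (A.11).

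The prognostic covariates are $X_{ijrl}$, with $i\le N$, $r\le q$ and $j,l\le W$. For a common patient they are separate variables. For a rare patient $X_{ijrl}=\chi_{ij}$ does not depend on $(r,l)$. Labels $j_i$ and $l_{ir}$ select the $qN\le s_1$ active covariates, each with coefficient $\delta$:
$$
X\theta^{(1)}=\delta\sum_{i\le N}\sum_{r\le q}X_{i,j_i,r,l_{ir}}.
$$
For a rare patient this equals $q\delta\sum_i\chi_{ij_i}$. In this way coefficients that are too small to detect among common patients add up among rare patients.

Fix $\varsigma=\pm1$. For a rare patient, generate $(\chi_{ij_i})_{i\le N}$, $A$ and $R=R'$ from the confounded block $(N,q\delta,\varsigma)$. This block has $v\le2t$, and the coefficient of $A$ is $\varsigma t$. We realize this coefficient with at most $s_2-1$ covariates in one of two ways.

*Case $q\ge D$.* Introduce covariates $X'_{il}$, with $i\le qD$ and $l\le W$. They equal one for rare patients and are independent random signs for common patients. Labels $l'_i$ select $qD\le s_2-1$ terms $AX'_{il'_i}$, each with coefficient $\varsigma\delta$. Common patients have independent random signs as prognostic covariates and are randomized with probability $1/2$. For them, $R-A$ is the response of a plain block $(qN+qD,\delta)$. The signs of this block are the active prognostic covariates and the variables $\varsigma AX'_{il'_i}$.

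*Case $q<D$.* Introduce $q^2\le s_2-1$ covariates $G_i$, and give each term $AG_i$ the coefficient $\varsigma D\delta/q$. For rare patients all $G_i$ equal one. For common patients, $G$ is uniform over the vectors in $\{-1,1\}^{q^2}$ with sum $\pm q$. Its coordinates are centered and exchangeable, and $E(\sum_iG_i)^2=q^2$, so they are orthonormal. Given $G$, generate the active prognostic covariates, $A$ and $R-A$ from the confounded block $(qN,\delta,\varsigma\,\mathrm{sign}\sum_iG_i)$.

In both cases $P^\circ$ does not depend on $\varsigma$. Let $Z_0$ count the agreements among the labels $j_i$, and let $Z_1$ count those among the other labels. The two sets of active signs share $Z_0$ entries for a rare patient and at most $Z_1$ entries for a common patient. Lemma A.3(iii) gives
$$
E^\circ\Lambda_\pi\Lambda_{\pi'}\le1+K\mu q^2\delta^2Z_0+K\delta^2Z_1.
$$
Since $\mu q^2\le1$, this proves (A.9). By (A.10), the mixtures for $\varsigma=1$ and $\varsigma=-1$ are $o(1)$ apart in total variation.

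Given $\hat d$, guess $\varsigma$ by the treatment that $\hat d$ gives to a majority of rare patients under $P^\circ$. For some $\varsigma$ and $\pi$, this guess is wrong with probability at least $1/2-o(1)$. By Lemma A.3(ii), the covariate law of a rare patient is within $o(1)$ of its reference law in total variation. A wrong guess therefore implies
$$
V(d_0)-V(\hat d)\ge2t\mu\{1/2-o(1)\}\ge t^{1+\alpha}/20.
$$
This proves the lower bound (A.11).

**Second construction: a randomized trial.** We prove a lower bound of order
$$
\min\big\{s_2\sqrt\nu,\ (s_2\nu)^{2/(4+\alpha)}\big\}^{1+\alpha}. \tag{A.12}
$$
Here $\theta^{(1)}=0$ and $p=1/2$. Put $N=s_2-1$ and $m_2=\lfloor(\log_2J)/10\rfloor$. Let $m_1$ be the least positive integer for which
$$
t=N\delta/\sqrt{3m_1-2}\quad\text{satisfies}\quad nt^{2+\alpha}\le m_1m_2/20.
$$
If $m_1=1$, then $t=N\delta$. Otherwise minimality gives $n(2t)^{2+\alpha}>m_1m_2/40$. In that case $t^{4+\alpha}$ is of order $(\kappa s_2\nu)^2$, and
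$$
(m_1/N)^2\le K\kappa^2t^\alpha, \tag{A.13}
$$
with $K$ independent of $\kappa$. In both cases $t$ is polynomially small and $t^{1+\alpha}$ is at least a constant multiple of (A.12). For small $\kappa$ we also have $m_1\le N$.

Divide the rare patients into $m=m_1m_2$ equally likely cells $(i,j)$. We may allow the rule to observe the cell. By Carathéodory's theorem, there is a random vector $\xi\in\{-1,1\}^{m_1}$ with at most $m_1^4+1$ values whose second and fourth moments equal those of independent random signs. Hölder's inequality gives, for nonzero $y\in\mathbb R^{m_1}$,
$$
E|y^T\xi|\ge\frac{\{E(y^T\xi)^2\}^{3/2}}{\{E(y^T\xi)^4\}^{1/2}}\ge\frac{\|y\|_2}{\sqrt{3-2/m_1}}\ge\frac{\|y\|_1}{\sqrt{3m_1-2}}.
$$
Let $\mathcal H$ consist of the functions $h(i,j)=\xi_i\xi'_j$, where $\xi$ is one of these values and $\xi'\in\{-1,1\}^{m_2}$. Summing the last inequality over $j$ shows that
$$
\max_{h\in\mathcal H}\sum_{i,j}y_{ij}h(i,j)\ge\|y\|_1/\sqrt{3m_1-2}\quad\text{for all }y\in\mathbb R^m .
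$$
Hence the convex hull of $\mathcal H$ contains $z/\sqrt{3m_1-2}$ for every $z\in\{-1,1\}^m$.

We claim that for each $z$ there are $h_1,\dots,h_N\in\mathcal H$ such that $F_z=\delta\sum_rh_r$ has two properties. The mean of $(F_z-tz)^2$ over the cells is at most $t^2/128$. The maximum of $|F_z-tz|$ is at most $t/2$ if $\alpha>0$, and at most one if $\alpha=0$.

For $m_1=1$, take every $h_r=z$. Otherwise draw the $h_r$ independently with mean $z/\sqrt{3m_1-2}$. The expected mean square is at most $N\delta^2\le3t^2m_1/N$, which is at most $t^2/256$ for small $\kappa$ by (A.13). So the first property has probability at least $1/2$. The maximal deviation exceeds $y$ with probability at most $2m\exp\{-y^2/(2N\delta^2)\}$, and $m\le n$. This probability is $o(1)$ for $y=1$. By (A.13), it is also $o(1)$ for $y=t/2$ when $\alpha>0$. The claim follows.

Introduce covariates $X_{rhl}$, with $r\le N$, $h\in\mathcal H$ and $l\le W$. For a rare patient, $X_{rhl}$ is the value of $h$ on the patient's cell. For common patients these covariates are independent random signs. Given $z$ and labels $\pi_r$, put the coefficient $\delta$ on each term $AX_{r,h_r,\pi_r}$. Then rare patients have $X\theta^{(2)}=F_z$. For common patients, $R-A$ is the response of a plain block $(N,\delta)$ with signs $AX_{r,h_r,\pi_r}$, so (A.9) holds.

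The reference law $P_z^\circ$ depends on $z$ only through the responses of rare patients. For $3n$ observations, its Kullback–Leibler divergence from the law with $F_z$ replaced by zero is at most
$$
3n\mu(1.1t)^2/2\le m/100.
$$
By the Varshamov–Gilbert lemma, there are at least $2^{m/8}$ vectors $z$ at mutual Hamming distance at least $m/8$. Since $m\to\infty$, Fano's inequality shows that every estimator of $z$ among these errs with average probability at least $3/4$ under the laws $P_z^\circ$; see Tsybakov [21] for both results. By (A.10), the average error probability is at least $3/4-o(1)$ under the actual mixtures.

Let $\hat z$ record the majority treatment of $\hat d$ in each cell, and decode it to the nearest of these vectors. For some $z$ and $\pi$, with probability at least $1/2$, the vector $\hat z$ differs from $z$ in at least $m/16$ cells. At most $m/32$ cells have $|F_z-tz|>t/2$. On this event, therefore,
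$$
V(d_0)-V(\hat d)\ge\mu t/64,
$$
which proves (A.12).

**Conclusion.** The first construction uses at most $3J^{5/8}$ covariates, and the second at most $1+2s_2^5J^{1/10}W\le1+2J^{39/40}$. Both numbers are below $J/2$ for large $n$. The remaining covariates are independent random signs.

It remains to compare the two bounds with $r_n$. Put $t_1=(s_1\nu)^{2/(2+\alpha)}$ and $t_2=(s_2\nu)^{2/(4+\alpha)}$. There are three cases.

- If $t_1\le t_2$, then $s_1\nu\le\sqrt{s_2\nu}$, and (A.12) is at least $r_n/K$.
- If $t_1>t_2$ and $s_1\delta\ge10$, then (A.11) is at least $r_n/K$.
- If $t_1>t_2$ and $s_1\delta<10$, then $s_1\nu\le K\sqrt\nu$. The number $x=r_n^{1/(1+\alpha)}$ satisfies $x\le Ks_2\sqrt\nu$ and $x^{2+\alpha}\le K\nu$. Hence $x^{4+\alpha}\le K(s_2\nu)^2$, and (A.12) is again at least $r_n/K$. □
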